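# A NOTE ON THE MEMORY NEEDED TO ESTIMATE RECURSIVELY A DENSITY WITH JUMPS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a density on $[0,1]$ with a bounded number of jumps and kinks of bounded size, and with second derivative bounded in $L^2$ away from these points. We consider all recursive estimators that keep only $m$ bits between successive observations, and determine their minimax MISE to within constant factors, for every sample size $n$ and every $m$. Kinks and a single jump leave the order of the risk unchanged. With two or more jumps the risk is of order $n^{-4/5}+m^{-4}+(nm)^{-1/2}$, so the memory needed for the rate $n^{-4/5}$ rises from $n^{1/5}\log n$ to $n^{3/5}$ bits. If the jumps are at least $\eta$ apart, where $(nm)^{-1/2}\le\eta\le 1/2$, the order of the risk is that of the smooth case plus $\log(2+nm\eta^2)/(nm\eta)$.

## Introduction:

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$. Wegman and Davies [1] studied the estimator

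$$f_n^*(x)=(n^2h_n)^{-1/2}\sum_{j=1}^n h_j^{-1/2}K\Big(\frac{x-X_j}{h_j}\Big),$$

which can be updated without storing the sample. Building on van Eeden's work [3] on non-recursive estimators, El-Fahham [2] examined its mean integrated squared error

$$MISE[\hat f]=E\|\hat f-f\|^2,\qquad \|g\|^2=\int g^2 .$$

After allowing for the fact that the mean of $f_n^*$ tends to a multiple of $f$, he gave the rate $n^{-4/5}$ for smooth $f$, the rate $n^{-3/4}$ when $f'$ has jumps (kinks of $f$), and the rate $n^{-1/2}$ when $f$ has jumps.

The two slower rates are not forced by the data. Given the whole sample, nonlinear wavelet estimators recover the smooth rate in spite of such irregularities [4]. But a main reason for using a recursion is to save storage. We therefore ask how much of the loss remains when storage is the only restriction.

By an *$m$-bit recursive estimator* we mean one of the form

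$$S_t=F_t(S_{t-1},X_t)\in\{0,1\}^m\quad(t=1,\dots,n),\qquad \hat f=\Psi(S_n)\in L^2[0,1],\tag{1}$$

with $S_0$ fixed. The maps $F_t$ and $\Psi$ are arbitrary measurable maps. They may depend on $n$, $m$, the class of densities, and a common random seed independent of the sample. The clock $t$ is not charged to the memory.

Fix integers $k,\ell\ge0$ and a number $L>0$. For $0\le\eta\le1/2$, consider the densities on $[0,1]$ that satisfy

$$(A)\quad\begin{cases}f(x)=g(x)+\sum_{i=1}^k\delta_i1\{x\ge a_i\}+\sum_{i=1}^{\ell}\Delta_i(x-b_i)_+,\\ g'\text{ is absolutely continuous},\quad \|g''\|\le L,\quad |\delta_i|\le L,\quad|\Delta_i|\le L,\\ \text{the points }a_i\text{ with }\delta_i\ne0\text{ are at least }\eta\text{ apart.}\end{cases}$$

The points $a_i,b_i\in(0,1)$ are unknown. Let $R_\eta(n,m)$ be the infimum, over all estimators (1), of the supremum of the MISE over (A).

Quan and Lin [5] studied one-pass regression with limited memory over Hölder classes. Acharya, Canonne, Singh and Tyagi [6] studied Besov densities when each observation is compressed separately. Their rates involve $n$ times the size of the message alphabet, much as ours involve $nm$. Memory lower bounds for finding a biased coordinate go back to Shamir's hide-and-seek problem [7]; see [8] for recent results on planted structures. Braverman, Garg and Woodruff [9] showed that tracking a sum of coin tosses costs a logarithmic number of bits, and our Lemma 1 adapts their idea of adding up the information retained about observations of different ages. Wu, Wang and Deng [10] study working memory in the estimation of a mean, and use modular counters, as does our Lemma 3. The selection procedure of Lemma 5 is a form of median elimination [11].

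We know of no earlier determination of the memory-limited risk for discontinuous densities. The contribution of this note is the exact order of the effect of jumps. The rate for smooth densities reflects known phenomena, and is proved here to make the result complete.

Throughout, $n\ge2$ and $m\ge1$. The letters $c,C$ denote positive constants depending only on $k,\ell,L$, and $\asymp$ means equality up to such constants. We put

$$\varepsilon_0=n^{-4/5}+m^{-4}+\Big(\frac{\log n}{nm}\Big)^{2/3}.$$

## Main results:

**Theorem 1.** *If $k\le1$, then for any $\ell\ge0$,*

$$R_0(n,m)\asymp\varepsilon_0 .$$

Thus kinks and one jump do not change the order of the risk. The rate $n^{-4/5}$ is attainable if and only if $m$ is at least of order $n^{1/5}\log n$.

**Theorem 2.** *If $k\ge2$, then for any $\ell\ge0$,*

$$R_0(n,m)\asymp n^{-4/5}+m^{-4}+(nm)^{-1/2}.$$

The exponent $1/2$ of the kernel estimator thus reappears, with $nm$ in place of $n$. The risk is of order $m^{-4}$ for $m\le n^{1/7}$, of order $(nm)^{-1/2}$ for $n^{1/7}\le m\le n^{3/5}$, and of order $n^{-4/5}$ for larger $m$.

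**Theorem 3.** *Let $k\ge2$, $\ell\ge 0$ and $0\le\eta\le1/2$, and put $\bar\eta=\max\{\eta,(nm)^{-1/2}\}$. Then*

$$R_\eta(n,m)\asymp\varepsilon_0+\varepsilon_1,\qquad \varepsilon_1=\frac{\log(2+nm\bar\eta^{\,2})}{nm\bar\eta}.$$

*The constants do not depend on $\eta$, and the upper bound is attained without randomization.*

In particular, if $\eta=n^{-\gamma}$ with $\gamma>0$ fixed, the number of bits necessary and sufficient for the rate $n^{-4/5}$ is of order

$$\begin{cases}n^{1/5}\log n,&\gamma\le2/5,\\ n^{\gamma-1/5}\log n,&2/5\le\gamma<4/5,\\ n^{3/5},&\gamma\ge4/5.\end{cases}$$

**Proof:** We prove Theorem 3, and obtain its lower bound $c\varepsilon_0$ using only densities without jumps or kinks. Theorem 2 is the case $\eta=0$. Theorem 1 follows because its class is contained in the class with $k=2$ and $\eta=1/2$, for which $\varepsilon_1\le C\varepsilon_0$.

### a) The lower bound

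Each bound below concerns the Bayes risk for a prior that does not depend on the estimator. We may therefore fix the random seed. The Euclidean norm is written $|\cdot|$.

**Lemma 1.** *Let $Y_1,\dots,Y_T$ be independent, let $S_0$ be constant, and let each $S_t=F_t(S_{t-1},Y_t)$ take at most $2^m$ values. Let $\xi_t=\xi_t(Y_t)$ be centred random vectors such that, for some $\sigma>0$ and $\kappa\ge0$,*

$$\log Ee^{\langle u,\xi_t\rangle}\le\sigma^2|u|^2\quad\text{whenever }\kappa|u|\le1 .$$

*Then, with an absolute constant $C$,*

$$E\Big|E\Big(\sum_{t=1}^T\xi_t\,\Big|\,S_T\Big)\Big|^2\le \frac{C\sigma^2Tm}{\log 2T}+C\kappa^2m^2T^{1/2}\log^22T .$$

*Proof.* For $t\le0$ and $t>T$, let $Y_t$ be constant, let $\xi_t=0$, and leave the state unchanged. Put

$$V_t=E\Big(\sum_{s\le t}\xi_s\,\Big|\,S_t\Big),\qquad \Phi_t=E|V_t|^2 .$$

Let $s<t$ and $H=\xi_{s+1}+\dots+\xi_t$. The state $S_t$ is a function of $S_s$ and $Y_{s+1},\dots,Y_t$, and these $Y$'s are independent of the past. Hence $V_t=E(V_s+H\mid S_t)$, and by orthogonality

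$$\Phi_t-\Phi_s=E|H|^2-E|H-(V_t-V_s)|^2\le E|E(H\mid S_s,S_t)|^2.\tag{2}$$

Fix $t$. Let $B_0=\{t\}$, and let $B_q$ be the set of integers in $(t-2^q,t-2^{q-1}]$ for $q\ge1$. Let $\mathcal G_q$ be generated by the $Y_s$ with $s\le t-2^q$. By the chain rule, the conditional mutual informations $\iota_q=I(S_t;Y_{B_q}\mid\mathcal G_q)$ satisfy $\sum_q\iota_q\le m\log2$.

Let $\mathsf K_q$ be the Kullback–Leibler divergence of the law of $Y_{B_q}$ given $(\mathcal G_q,S_t)$ from its unconditional law. Then $E\mathsf K_q=\iota_q$. Also $\mathsf K_q\le\log(1/\pi)$, where $\pi$ is the conditional probability, given $\mathcal G_q$, of the observed value of $S_t$. It follows that $P(\mathsf K_q>m+x)\le e^{-x}$, so $E\mathsf K_q^2\le Cm^2$.

Put $z_q=E(\sum_{s\in B_q}\xi_s\mid\mathcal G_q,S_t)$. The variational inequality for the divergence gives

$$\langle u,z_q\rangle\le\mathsf K_q+2^q\sigma^2|u|^2\qquad(\kappa|u|\le1).$$

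Take $u$ in the direction of $z_q$, with length $\min\{1/\kappa,(\mathsf K_q/(2^q\sigma^2))^{1/2}\}$. This gives $|z_q|\le2\sigma(2^q\mathsf K_q)^{1/2}+\kappa\mathsf K_q$, and so

$$(E|z_q|^2)^{1/2}\le2\sigma(2^q\iota_q)^{1/2}+C\kappa m .$$

For $q\le p$ the state $S_{t-2^p}$ is $\mathcal G_q$-measurable. Hence (2) and the inequalities of Jensen, Minkowski and Cauchy–Schwarz yield

$$2^{-p}(\Phi_t-\Phi_{t-2^p})\le C\sigma^2\sum_{q\le p}2^{(q-p)/2}\iota_q+C2^{-p}(p+1)^2\kappa^2m^2 .$$

Sum over the integers $p\ge0$ with $\sqrt T/2\le2^p\le T$, of which there are at least $c\log 2T$. The right sides add up to at most

$$C\sigma^2m+C\kappa^2m^2T^{-1/2}\log^22T .$$

Now sum over $t=1,\dots,2T$. For each $p$ the left side telescopes to $\Phi_T$, since $\Phi_t=0$ for $t\le0$ and $\Phi_t=\Phi_T$ for $t\ge T$. The lemma follows. ∎

We next consider narrow dips. Divide $[0,1]$ into $d\ge2$ equal intervals $I_1,\dots,I_d$. For an integer $T\ge1$ put

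$$\alpha=\frac{\min(L,1)}{2T},\qquad f_0=1,\qquad f_i=\frac{1-\alpha1_{I_i}}{1-\alpha/d}\quad(1\le i\le d).$$

These densities satisfy (A) when $k\ge2$ and $1/d\ge\eta$, and $\|f_i-f_0\|^2\ge\alpha^2/(2d)$. Expectation under $f_i$ is written $E_i$.

**Lemma 2.** *Let an $m$-bit recursion start from any fixed state and read $dT^2$ observations. Let $Z_i$ be the likelihood ratio of its final state under $f_i$ with respect to $f_0$. Then*

$$\sum_{i=1}^dE_0(Z_i-1)^2\le\frac{Cm}{\log2T}.$$

*Proof.* We work under $f_0$. Split the observations into $T$ groups $Y_1,\dots,Y_T$ of size $dT$, and let $S_t$ now denote the state after the $t$-th group. If $N_i$ points of a group fall in $I_i$, the likelihood ratio of that group is

$$\Lambda_i=\varphi(N_i),\qquad \varphi(N)=(1-\alpha)^N(1-\alpha/d)^{-dT}.$$

Since $\alpha T\le1/2$, the function $\varphi$ is decreasing, takes values in $[0,2]$, and has increments at most $1/T$ in absolute value. The count $N_i$ is binomial with mean $T$. Bernstein's inequality therefore gives

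$$P(|\Lambda_i-\varphi(T)|\ge x)\le2e^{-x^2T/4}$$

for $0\le x\le2$, and the probability is zero for $x>2$. As $E\Lambda_i=1$, the standard characterization of sub-Gaussian variables [12, §§2.5–2.6] gives

$$\operatorname{Var}\Lambda_i\le C/T,\qquad \log Ee^{v(\Lambda_i-1)}\le Cv^2/T\quad(v\in\mathbb R).$$

Multinomial counts are negatively associated [13]. In particular, if nonnegative functions of the separate counts are all monotone in the same direction, the expectation of their product is at most the product of their expectations. Thus $\xi=(\Lambda_i-1)_{i\le d}$ satisfies

$$\log Ee^{\langle u,\xi\rangle}\le C|u|^2/T$$

when the coordinates of $u$ have a common sign. Splitting $u$ into its positive and negative parts and applying Cauchy–Schwarz extends this to all $u$, with a larger $C$.

Let $\xi_t$ be this vector for the $t$-th group, and let $V_t=E(\sum_{s\le t}\xi_s\mid S_t)$. Lemma 1 with $\kappa=0$ gives

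$$E|V_t|^2\le \frac{Ctm}{T\log2t}\le\frac{Cm}{\log2T}\qquad(1\le t\le T).\tag{3}$$

Let $Z^{(t)}$ be the vector of likelihood ratios of $S_t$. With products of vectors taken coordinatewise,

$$Z^{(t)}=E\big(Z^{(t-1)}(1+\xi_t)\mid S_t\big),\qquad V_t=E(V_{t-1}+\xi_t\mid S_t).$$

Hence $U_t=Z^{(t)}-1-V_t$ satisfies $U_0=0$ and

$$U_t=E\big(U_{t-1}+(Z^{(t-1)}-1)\xi_t\mid S_t\big).$$

Put $x_t=E|Z^{(t)}-1|^2$. Since $\xi_t$ is centred and independent of $S_{t-1}$,

$$E|U_t|^2\le E|U_{t-1}|^2+Cx_{t-1}/T .$$

Together with (3), this gives

$$x_t\le\frac{Cm}{\log2T}+\frac CT\sum_{s<t}x_s\qquad(t\le T).$$

The discrete Gronwall inequality completes the proof. ∎

*The term $\varepsilon_0$.* Choose a smooth function $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $\|\phi\|=1$. For an integer $D\ge1$ put

$$f_\theta=1+\sum_{i=1}^D\theta_i\phi_i,\qquad\phi_i(x)=D^{1/2}\phi(Dx-i+1),\qquad|\theta_i|\le a=cD^{-5/2}.$$

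For small $c$ we have $f_\theta\ge1/2$ and $\|f_\theta''\|\le L$.

First take $D=16m$, and let $\theta$ be uniform on $\{-a,a\}^D$. For a fixed function $v$, every $i$ with $\theta_i\int v\phi_i\le0$ contributes at least $a^2$ to $\|v-f_\theta\|^2$. By Hoeffding's inequality, the probability that there are fewer than $D/4$ such indices is at most $e^{-D/8}$. The estimator has at most $2^m$ values, and $2^me^{-2m}<1/2$. So its Bayes risk is at least $Da^2/8\ge cm^{-4}$.

Next let $D$ be arbitrary, and give the $\theta_i$ independent densities $a^{-1}\cos^2(\pi\theta_i/2a)$ on $[-a,a]$. The score of one observation is $\xi=(\phi_i(X)/f_\theta(X))_{i\le D}$. The Fisher information of $S_n$ has trace

$$\mathcal I(\theta)=E_\theta\Big|E_\theta\Big(\sum_t\xi_t\,\Big|\,S_n\Big)\Big|^2 .$$

The van Trees inequality [14] bounds the Bayes risk for each coordinate below by the reciprocal of the sum of the mean Fisher information and the prior information, here $\pi^2/a^2$. Summing over coordinates and using Cauchy–Schwarz, we get

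$$R_\eta(n,m)\ge\frac{D^2}{\sup_\theta\mathcal I(\theta)+CD^6}.\tag{4}$$

We have $E_\theta\langle u,\xi\rangle^2\le2|u|^2$, so $\mathcal I\le2nD$. Taking $D=\lceil n^{1/5}\rceil$ in (4) gives the bound $cn^{-4/5}$.

For the third term of $\varepsilon_0$ we may assume $m\le n^{1/4}$, since otherwise that term is at most $Cn^{-4/5}$. Take $D=\lceil(nm/\log n)^{1/6}\rceil\le Cn^{5/24}$. Since $|\xi|\le C\sqrt D$, and $e^x\le1+x+x^2$ for $|x|\le1$, Lemma 1 applies with $\sigma^2=2$ and $\kappa=C\sqrt D$. It gives

$$\mathcal I\le \frac{Cnm}{\log n}+Cmn^{23/24}\log^2n\le\frac{Cnm}{\log n}.$$

Then (4) gives the bound $c(\log n/(nm))^{2/3}$.

*The term $\varepsilon_1$.* Put

$$y=nm\bar\eta^{\,2}\ge1,\qquad d=\max\{2,\lfloor1/\bar\eta\rfloor\},\qquad T=\Big\lceil C_1\sqrt{y/\log(2+y)}\Big\rceil,$$

where $C_1$ is a large constant. Then $1/d\ge\eta$, $d\asymp1/\bar\eta$ and $1/(dT^2)\asymp\varepsilon_1$. If $dT^2>n$, then $\varepsilon_1\le C/n$, and the required bound follows from the one just proved. Assume therefore that $dT^2\le n$.

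Divide the sample into at most $2n/(dT^2)$ blocks of length $dT^2$, completing the last block with observations that the estimator ignores. Record the state at the end of each block. The likelihood ratio of this record under $f_i$ with respect to $f_0$ is $\prod_sZ_{s,i}$, where $Z_{s,i}$ is the conditional likelihood ratio of the $s$-th recorded state given the earlier ones. Under $f_0$, the variables $Z_{s,i}-1$ are martingale differences in $s$.

Put $q_i=\sum_sE_0(Z_{s,i}-1)^2$. By Lemma 2, for large $C_1$,

$$\frac1d\sum_iq_i\le\frac{Cnm}{d^2T^2\log2T}\le\frac{Cy}{T^2\log2T}\le\frac1{200}.$$

So $q_i\le1/100$ for at least half of the indices $i$. For such an $i$, the inequalities of Markov and Chebyshev show that, with probability at least $0.92$ under $f_0$,

$$\sum_s(Z_{s,i}-1)^2\le\tfrac14,\qquad\Big|\sum_s(Z_{s,i}-1)\Big|\le\tfrac12 .$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, on this event $\prod_sZ_{s,i}\ge e^{-3/4}$. Consequently

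$$E_0\|\hat f-f_0\|^2+E_i\|\hat f-f_i\|^2\ge0.92\,e^{-3/4}\cdot\tfrac12\|f_i-f_0\|^2\ge\frac c{dT^2}.$$

Averaging over $i$ gives $R_\eta(n,m)\ge c\varepsilon_1$.

### b) The upper bound

A density in (A) differs from an affine function by a bounded amount. As it is nonnegative and has integral one, that affine function has bounded coefficients. So there is a constant $B$ such that $f\le B$ and such that $f$, with its jumps removed, is $B$-Lipschitz.

Call $\psi$ a *test function of level $j$* if $|\psi|\le3\cdot2^{j/2}$ and $\psi$ vanishes outside an interval of length $2^{1-j}$. Write $\theta_\psi=\int f\psi$ and $\nu=2(k+\ell)$.

**Lemma 3.** *For a test function of level $j$, the coefficient $\theta_\psi$ can be estimated recursively from $N$ observations, with mean squared error at most $C/N$, using $C\log(2+N2^{-j})$ bits.*

*Proof.* Put $\lambda=1+N2^{-j}$ and $u=2^{j/2}/\lambda$. Let $\zeta(x)$ be an integer nearest to $\psi(x)/u$, and let $W=\sum_{t\le N}\zeta(X_t)$. Then $|EW|\le C\lambda^2$. Choose an integer $Q\asymp\lambda^2$ such that $|EW|\le Q/4$ for every $f$ in (A).

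Store only the running sum modulo $Q$, and let $\tilde W$ be its final representative of least absolute value. If $\tilde W\ne W$, then $|W|\ge Q/2$. Hence in all cases $|\tilde W-EW|\le3|W-EW|$.

The variable $uW/N$ has variance at most $C/N$ and squared bias at most $(Bu2^{-j})^2\le B^2/N$. So $u\tilde W/N$ is the required estimate. ∎

In Lemmas 4 and 5 we consider a family of test functions of level $j$ in which at most $\nu$ members have $|\theta_\psi|>\rho$, where $\rho>0$. We call a member *large* if $|\theta_\psi|\ge3\rho$.

**Lemma 4.** *Estimate the coefficients of $P$ members by Lemma 3, using the same $N$ observations. Keep the $P'\ge2\nu$ members with the largest absolute estimates, or all of them if $P\le P'$. Then a given large member $\psi$ among the $P$ is discarded with probability at most $C(1+P/P')/(N\theta_\psi^2)$.*

*Proof.* Put $\tau=|\theta_\psi|/3\ge\rho$. Suppose $\psi$ is discarded. Then either its own estimate is in error by at least $\tau$, or at least $P'-\nu\ge P'/2$ members with coefficients in $[-\tau,\tau]$ have absolute estimates at least $2\tau$. The first event has probability at most $C/(N\tau^2)$. In the second event at least $P'/2$ estimates are in error by $\tau$ or more, while the expected number of such errors is at most $CP/(N\tau^2)$. Markov's inequality finishes the proof. ∎

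**Lemma 5.** *Let $A,M,N$ be positive integers with $M\le256^A$. Suppose the family has at most $4^AM$ members, and put $b=\log(2+N2^{-j})$. Using at most $4^AN$ observations and $C(Mb+Ab+A^2)$ bits, one can select at most $2\nu$ members in such a way that each large member $\psi$ is missed with probability at most $C/(N\theta_\psi^2)$.*

*Proof.* Pad the family with zero functions, and place $M$ members at each leaf of a $4$-ary tree of height $A$. Put

$$M_p=\max\{2\nu,\lceil256^{-p}M\rceil\}.$$

Each leaf passes all its members to its parent. A node at height $p\ge1$ receives at most $4M_{p-1}\le1024M_p$ members. It applies Lemma 4 with $2^pN$ fresh observations, and passes on at most $M_p$ members. The root returns at most $M_A=2\nu$ members. The number of observations used is

$$\sum_{p=1}^A4^{A-p}2^pN\le4^AN .$$

A large member meets one node at each height. Applying Lemma 4 conditionally on the earlier observations, we see that it is missed with probability at most $\sum_pC/(2^pN\theta_\psi^2)$.

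Process the nodes in depth-first order. This schedule is determined by the clock, and at most four lists from each height need be stored at once. A list at height $p$ has at most $M_p$ elements, taken from a known set of size $4^pM\le1024^pM_p$. There are at most $(1024^pe)^{M_p}$ such lists, so each needs $C(p+1)M_p$ bits. By Lemma 3, the counters of a node at height $p$ need $C(p+b)M_p$ bits. Summing over $p$ gives the stated bound. ∎

Put $\varepsilon=\varepsilon_0+\varepsilon_1$, and note that $\varepsilon_1\le C(nm)^{-1/2}$. The following reductions affect the bound to be proved only by a constant factor.

- We may divide $m$ by a constant.
- If $m>n^{3/5}$, we may use only $\lfloor n^{3/5}\rfloor$ bits.
- If $n>m^7$, we may use only $m^7$ observations.
- If $n$ or $m$ is bounded, we may take $\hat f=0$.

It is therefore enough to construct an estimator with $Cm$ bits and risk at most $C\varepsilon$ when $n$ is large and

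$$n^{1/7}\le m\le n^{3/5}.$$

In this range $\varepsilon\le1$ and $\log^2n\le Cm$.

We use Alpert's piecewise linear orthonormal basis [15]. It consists of two affine functions on $[0,1]$ and, for each half-open dyadic interval $I$ of length $2^{-j}$, two test functions of level $j$. These are supported on $I$, affine on each half of $I$, and orthogonal to all affine functions.

Call such a function *regular* if $I$ contains none of the points $a_i,b_i$. Each level has at most $\nu$ functions that are not regular. The $L^2(I)$ distance from $g$ to its tangent line at an end of $I$ is at most $|I|^2\|g''\|_{L^2(I)}$. Hence, at level $j$,

$$\sum_{\psi\text{ regular}}\theta_\psi^2\le\rho_j^2,\qquad\rho_j=L2^{-2j}.\tag{5}$$

By the Lipschitz bound, every basis function of level $j$ satisfies

$$\theta_\psi^2\le C\Big(2^{-3j}+2^{-j}\sum_{a_i\in I}\delta_i^2\Big).\tag{6}$$

In particular, the squared coefficients of all levels $\ge j$ add up to at most $C2^{-j}$.

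Put

$$h=\min\{\bar\eta,\varepsilon^{1/3}\},\qquad\beta=\log(2+nmh^2),$$

and let $J$ be the least integer with $2^{-J}\le h/2$. Then $h\ge(nm)^{-1/2}$, $1\le\beta\le C\log n$, and

$$\frac\beta{nmh}\le C\varepsilon.\tag{7}$$

Indeed, the left side equals $\varepsilon_1$ if $h=\bar\eta$. Otherwise it is at most $C\varepsilon^{3/2-1/3}$, because $\log n/(nm)\le\varepsilon^{3/2}$.

The estimator is built in four steps. Each uses at most a quarter of the sample.

*Step 1. Searching the levels up to $J$.* For $j=J-i$, where $0\le i\le J$, put $M=\lceil m/(\beta+i)\rceil$. Let $A$ be the least integer with $4^A\ge\max\{n^{1/6},2^{j+1}/M\}$, and put

$$N_j=\Big\lfloor\frac{n}{8(i+1)^24^A}\Big\rfloor .$$

Then $M\le m\le256^A$. Also $4^A\le Cn^{1/2}\log n$, so $N_j\ge1$. Moreover

$$N_j2^{-j}\le nm4^{-j}\le4^inmh^2,$$

so that $b\le C(\beta+i)$ in Lemma 5. That lemma therefore searches any family of at most $2^{j+1}$ test functions of level $j$ with $Cm$ bits. Run one after another, the searches for $j=0,\dots,J$ use fewer than $n/4$ observations. By (7),

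$$\sum_{j=0}^J\frac1{N_j}\le C\sum_{i=0}^J(i+1)^2\Big(n^{-5/6}+\frac{2^{-i}(\beta+i)}{nmh}\Big)\le C\varepsilon.\tag{8}$$

For each $j<J$, search the basis functions of level $j$ and store the resulting list $\mathcal L_j$. The search at level $J$ is reserved for Step 2.

Take $\rho=\rho_j$, and let $\mu_j$ be the sum of $\theta_\psi^2$ over the large functions of level $j$ that are missed. By (5) and Lemma 5, with $r_j^2=(1+9\nu)\rho_j^2$,

$$\sum_{\psi\text{ of level }j,\ \psi\notin\mathcal L_j}\theta_\psi^2\le r_j^2+\mu_j,\qquad E\mu_j\le C/N_j.\tag{9}$$

*Step 2. Following the jumps to finer levels.* We construct lists $\mathcal L_j$ for $j\ge J$ such that

$$E\sum_{j\ge J}\ \sum_{\psi\text{ of level }j,\ \psi\notin\mathcal L_j}\theta_\psi^2\le C\varepsilon.\tag{10}$$

If $\eta<h$, then $h=\bar\eta=(nm)^{-1/2}\le\varepsilon$, and empty lists suffice.

Suppose $\eta\ge h$. Put $J'=\lceil\log_2n\rceil$, $w_j=2^{-j}$ and $\Gamma_j=\{w_j,2w_j,\dots,1-w_j\}$. Identify each $x\in\Gamma_j$ with the test function

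$$\chi_{j,x}=w_j^{-1/2}\big(1_{[x,x+w_j)}-1_{[x-w_j,x)}\big).$$

Direct integration gives

$$\Big|\int f\chi_{j,x}-w_j^{1/2}\sum_i\delta_i\Big(1-\frac{|x-a_i|}{w_j}\Big)_+\Big|\le Bw_j^{3/2}.\tag{11}$$

At most $2k$ points of $\Gamma_j$ lie at distance less than $w_j$ from a jump. So Lemmas 4 and 5 apply with $\rho=Bw_j^{3/2}$.

Let $G_J$ consist of the points selected from $\Gamma_J$ by the reserved search, together with the two end points of $\Gamma_J$. For $J<j<J'$, apply Lemma 4 to the boundedly many points of $\Gamma_j$ within $2w_{j-1}$ of $G_{j-1}$, with $P'=2\nu$ and with $N_j=\lfloor n/(4J')\rfloor$ fresh observations. Let $G_j$ consist of the retained points and the two end points of $\Gamma_j$.

For $J\le j<J'$, let $\mathcal L_j$ contain the basis functions of level $j$ whose intervals meet $[x-w_j,x+w_j]$ for some $x\in G_j$. For $j\ge J'$, let $\mathcal L_j$ be empty.

Consider a jump at $a$ of size $\delta$, with $|\delta|\ge8Bw_J$. Let $x_j$ be a point of $\Gamma_j$ nearest to $a$. Then $|x_j-a|\le w_j$. Thus $x_j$ is examined whenever $x_{j-1}\in G_{j-1}$, and if $x_j\in G_j$ then $\mathcal L_j$ contains both functions whose interval contains $a$.

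If $x_j$ is an end point of $\Gamma_j$, it belongs to $G_j$ automatically. Otherwise $|x_j-a|\le w_j/2$. Since $\eta\ge2w_j$, no other jump contributes to (11), and

$$\Big|\int f\chi_{j,x_j}\Big|\ge\tfrac38|\delta|w_j^{1/2}\ge3Bw_j^{3/2}.$$

Considering the first level at which the point is lost, we obtain

$$P(x_j\notin G_j)\le\sum_{s=J}^j\frac C{N_s\delta^2w_s}.$$

Interchanging the sums and using (8),

$$\sum_{j=J}^{J'-1}\delta^2w_jP(x_j\notin G_j)\le C\sum_{s=J}^{J'-1}\frac1{N_s}\le C\Big(\varepsilon+\frac{\log^2n}n\Big)\le C\varepsilon .$$

By (5) and (6), all other contributions to (10) from the levels below $J'$, including those of jumps with $|\delta|<8Bw_J$, total at most $Cw_J^3\le C\varepsilon$. The levels $j\ge J'$ contribute at most $C/n$. This proves (10).

The lists from Steps 1 and 2 contain at most $C\log n$ functions altogether, and they occupy at most $C\log^2n$ bits.

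*Step 3. The remaining coarse coefficients.* Choose $D=2^{j_0}$ with $\varepsilon^{-1/4}\le D<2\varepsilon^{-1/4}$. Then $j_0\le J$ and $D\le2m$.

Estimate the coefficients of the $2D-2$ basis functions of levels $j<j_0$ by Lemma 3, in consecutive batches of $\lceil m/\log n\rceil$. Each batch needs $Cm$ bits, and the batches share the observations of this step equally. Round each estimate to a nearest multiple $\tilde\theta_\psi$ of $D^{-5/2}$. Let $e_j$ be the sum of $(\tilde\theta_\psi-\theta_\psi)^2$ over level $j$. Then

$$\sum_{j<j_0}Ee_j\le C\Big(\frac Dn+\frac{D^2\log n}{nm}+D^{-4}\Big)\le C\varepsilon.\tag{12}$$

At level $j$, store the values $\tilde\theta_\psi$ with $\psi\notin\mathcal L_j$ for as long as the sum of their squares is at most $4r_j^2$. If this bound is exceeded, replace all these values, including those not yet computed, by zero.

After multiplication by $D^{5/2}$, the stored vector is an integer point of dimension $2^{j+1}$ and of length at most $C2^{j/2}(D/2^j)^{5/2}$. By comparison of volumes, a ball of radius $r\sqrt d$ about the origin of $\mathbb R^d$ contains at most $(C(1+r))^d$ integer points. So level $j$ occupies at most $C2^j(1+j_0-j)$ bits, and all these levels together occupy at most $CD\le Cm$ bits.

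If the bound is not exceeded, the squared error at level $j$ outside $\mathcal L_j$ is at most $e_j$. If it is exceeded, (9) gives

$$2r_j<r_j+\sqrt{\mu_j}+\sqrt{e_j},$$

and the squared error is at most $r_j^2+\mu_j\le3\mu_j+2e_j$.

For $j\ge j_0$, set all coefficients outside $\mathcal L_j$ equal to zero. By (9), the levels $j_0\le j<J$ then contribute at most $CD^{-4}+\sum_j\mu_j$ to the squared error.

*Step 4. The listed coefficients.* Use the last quarter of the sample and Lemma 3 to estimate the coefficients of the two affine basis functions and of all the listed functions. This takes at most $C\log^2n$ bits and adds at most $C(\log n)/n\le C\varepsilon$ to the risk.

Let $\hat f$ be the series with the coefficients obtained in Steps 3 and 4. It is an estimator of the form (1) with $Cm$ bits, and it uses no randomization. Parseval's identity, together with (8), (9), (10) and (12), gives $MISE[\hat f]\le C\varepsilon$ uniformly over (A). Theorem 3 follows, and with it Theorems 1 and 2. ∎
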